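\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\dclk}{d^{\mathrm{clk}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Jacobian-Free Backpropagation Through the Clock:\\ Convergence for Implicit Hamiltonians\\ Without Contractivity or Concavity}
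\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback controllers that maximize a learned Hamiltonian are usually trained by differentiating, exactly or approximately, through the maximizer. The convergence theory of Jacobian-Free Backpropagation (JFB) needs a contractive solver, together with assumptions that force the approximate gradient to align with the true one. We give a Jacobian-free method that needs neither. The controller calls its solver at random times on slightly perturbed inputs, and we backpropagate through the holding times instead of the controls. The resulting gradient is exactly unbiased for every memoryless solver. If the input vector fields commute and the value network is strongly convex along them, its second moment is bounded uniformly in the time step, the control set and the control cost. The Hamiltonian may be nonconcave, the controls discrete and the feedback discontinuous. Training then reaches a $(\delta,\epsilon)$-stationary point of the unregularized control objective after $O(\delta^{-1}\epsilon^{-3})$ trajectories. The same guarantee holds for contractive solvers with no convexity. We also show that the matrix condition behind the uniform bound cannot be weakened.
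\end{abstract}

\section{Introduction}
Consider the task of learning one feedback law, for a whole distribution of initial states $x$, for the problem
\begin{equation}\label{eq:oc}
\min_{u(\cdot)}\ \int_0^T L(t,z,u)\,dt+G(z(T)),\qquad \dot z=f(t,z,u),\quad z(0)=x,
\end{equation}
with state $z\in\R^n$ and control $u\in U\subset\R^m$. By the Pontryagin Maximum Principle, an optimal control maximizes
\[
\mathcal H(t,z,p,u)=-\inner{p}{f(t,z,u)}-L(t,z,u)
\]
over $U$, where $p$ is the costate. Value function methods \cite{onken} substitute the gradient of a network $\phi_\theta$ for $p$ and train $\theta$ on the cost of the resulting closed loop. The Hamiltonian is called \emph{implicit} when the maximization has to be done numerically.

Gelphman et al.\ \cite{gelphman25,gelphman26} write the maximizer as the fixed point of an operator $T_\theta$ and train with JFB \cite{jfb}. In \cite{gelphman26} they prove convergence to stationary points. They assume that $T_\theta$ is a contraction, and they impose conditioning, variance and time-averaging inequalities that align the JFB direction with the gradient. They name contractivity as their main limitation, and ask for a theory that covers non-contractive or averaged operators and local maximizers.

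The difficulty goes beyond the method of proof. Without contractivity the maximizer can jump, as it does in bang-bang, singular and mixed-integer control. Its derivative can then vanish almost everywhere while the derivative of the cost does not. In that case JFB and exact implicit differentiation both return zero (Section~\ref{sec:examples}). Regularizing the Hamiltonian restores a derivative, but the usual sensitivity bounds grow exponentially as the regularization is removed.

\subsection{Our Contribution}
We show that the solver need not be differentiated at all, and that convexity of the \emph{network}, which the user can enforce, replaces strong concavity of the \emph{Hamiltonian}.
\begin{itemize}
\item \textbf{An exact Jacobian-free gradient.} Our estimator uses one solver call per time step, one backward pass, and no derivative with respect to the control. It is unbiased for the cost of an implementable sample-and-hold controller. SGD therefore converges to stationarity of that cost for every memoryless solver, including truncated, non-contractive and locally maximizing ones (Lemma~\ref{lem:exact}, Theorem~\ref{thm:sgd}).
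\item \textbf{A rate that is uniform over Hamiltonians.} Let $f=f_0(t,z)+B(t,z)g(u)$ and $L=L_0(t,z)+\ell(u)$, where $U$ is any compact set and $g,\ell$ are merely continuous. Suppose that $W_\theta=\partial_z(B^\top\nabla\phi_\theta)B$ is symmetric and uniformly positive definite. Then the second moment of the estimator stays bounded as the time step and the perturbation tend to zero (Theorem~\ref{thm:moment}). As a result, $O(\delta^{-1}\epsilon^{-3})$ trajectories suffice to reach a $(\delta,\epsilon)$-stationary point of the original objective (Theorem~\ref{thm:main}). The contractive case is also covered, without alignment assumptions.
\item \textbf{Sharpness.} For every matrix that is not symmetric positive definite, there are problems with that $W_\theta$ on which no consistent estimator obeys a uniform bound (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Related Works}
JFB \cite{jfb} and one-step differentiation \cite{bolte} backpropagate through the last iteration of a solver. Li et al.\ \cite{cbf} extend the analysis of \cite{gelphman26} to nonsmooth safety layers. They prove that their splitting operator is contractive and retain the alignment assumptions. Liu, Chow and Wu Fung \cite{liu} differentiate through several primal-dual iterations and recover the implicit gradient, as the depth grows, under a locally fixed active set. For reachability problems, the training objective of \cite{deepreach} has an exact gradient that needs no implicit differentiation. We know of no earlier convergence rate for the closed-loop cost that is uniform over nonconcave or discrete Hamiltonians.

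The closest estimator is that of Munos \cite{munos}, who combines pathwise sensitivities with likelihood ratios. On a deterministic grid his estimator is consistent as the step tends to zero, for a fixed smooth stochastic policy. We add exactness at a positive step, and bounds that survive the limit of a discontinuous deterministic policy. Differentiating a maximizer by perturbing its input is the idea of perturbed optimizers \cite{berthet}. Derivatives with respect to holding times are standard for switched systems \cite{egerstedt}. Our proof of exactness uses the view of pathwise gradients as solutions of a transport equation \cite{jankowiak}.

Our condition on $W_\theta$ comes from differential variational inequalities. Stewart \cite{stewart} proved uniqueness for index-one problems when such a matrix is symmetric positive definite, and showed that positive definiteness alone is insufficient; see \cite{pang} for dependence on initial data. The well-posedness part of Lemma~\ref{lem:consistent} adapts this theory, and Theorem~\ref{thm:sharp} is in the spirit of Stewart's examples. Stewart and Anitescu \cite{anitescu} showed that differentiating a discretized discontinuous system can give wrong gradients, and that smoothing with a much smaller time step repairs them. Our outer iteration is due to Cutkosky, Mehta and Orabona \cite{cutkosky}, combined with ball smoothing as in \cite{lin}. Our bound on random matrix products is modeled on the uniform smoothness method of \cite{huang}.

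\section{Background}
\subsection{Optimal Control}
Write $\nabla\phi_\theta$ for the gradient in $z$. The maximization to be solved at $(t,z)$ is specified by a \emph{query} $s_\theta(t,z)\in\R^q$. One can always take $s_\theta=(t,z,\nabla\phi_\theta)$, and often a shorter vector suffices. Let $\cU(s)\subset U$ be the set of exact solutions for the query $s$. This set may have several elements, so we define the closed loop by the usual convexification
\begin{equation}\label{eq:loop}
(\dot z,\dot c)\in\co\{(f,L)(t,z,u):u\in\cU(s_\theta(t,z))\},\qquad z(0)=x,\quad c(0)=0.
\end{equation}
This is the ordinary closed-loop equation when the solution is unique, and it includes sliding motions when it is not.

\subsection{Implicit Deep Learning}
If $u^\star_\theta=T_\theta(u^\star_\theta;t,z)$ for a smooth contraction $T_\theta$, then
\[
\frac{du_\theta^\star}{d\theta}=\Big(I-\frac{\partial T_\theta}{\partial u}\Big)^{-1}\frac{\partial T_\theta}{\partial\theta},
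\]
and JFB omits the inverse. We use neither factor. For us a \emph{solver} is any Borel map $\su:\R^q\to U$. It may run an averaged operator or a local search from a fixed starting point, or it may be a combinatorial algorithm. It is memoryless in that its output depends only on the current query.

\subsection{Training Problem Formulation}
Given a distribution $\rho$ of initial states, the training problem is
\begin{equation}\label{eq:train}
\min_{\theta\in\R^{n_\theta}}F(\theta)=\E_{x\sim\rho}J_x(\theta),\qquad J_x(\theta)=c(T)+G(z(T)),\qquad\text{subject to \eqref{eq:loop}}.
\end{equation}
The function $F$ need not be differentiable. For Lipschitz $F$, let $\partial_\delta F(\theta)$ be the closed convex hull of the gradients of $F$ at points of differentiability within distance $\delta$ of $\theta$. As in \cite{zhang,cutkosky}, $\theta$ is \emph{$(\delta,\epsilon)$-stationary} if $\dist(0,\partial_\delta F(\theta))\le\epsilon$.

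\section{Convergence Analysis}
\subsection{Notation and Essential Assumptions}
We write $\norm\cdot$ for Euclidean and operator norms and $\norm\cdot_F$ for the Frobenius norm. Fix a mean time step $h$ and set
\begin{equation}\label{eq:param}
\cI=2q(q+4),\qquad 0<h\le\cI^{-2},\qquad \tau=\sqrt{\cI h},\qquad N=\lceil 2T/h\rceil .
\end{equation}
Let $\kappa$ be the probability density on $\R^q$ proportional to $(1-\norm\xi^2)_+^2$.

\begin{definition}[Sample-and-Hold Controller]\label{def:controller}
Draw independently $x\sim\rho$, exponential holding times $E_0,\dots,E_{N-1}$ of mean $h$, and $\xi_0,\dots,\xi_{N-1}\sim\kappa$. Put $t_k=\min(T,E_0+\dots+E_{k-1})$ and $z_k=z(t_k)$. On $[t_k,t_{k+1})$ apply
\[
u_k=\su(s_k),\qquad s_k=s_\theta(t_k,z_k)+\tau\xi_k .
\]
If $t_N<T$, apply a fixed control in $U$ on $[t_N,T]$. Let $J^h$ be the cost \eqref{eq:oc} incurred, and let $F_h(\theta)=\E J^h$.
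\end{definition}

This controller takes values in $U$ itself, even if $U$ is not convex. If the controls $u_k$ are frozen, then $t_k$, $z_k$ and $J^h$ are Lipschitz functions of the holding times. They are differentiable off the null set where some partial sum of the $E_i$ equals $T$. All derivatives $\partial_{E_i}$ below are taken with frozen controls.

\begin{definition}[Clock Gradient]\label{def:clock}
Let $\psi_k=4\xi_k/\big(\tau(1-\norm{\xi_k}^2)\big)$. Define row vectors $b_k\in\R^{1\times n_\theta}$ recursively, and then $\dclk$, by
\begin{equation}\label{eq:clock}
b_k=h\,\psi_k^\top\Big(\partial_\theta s_\theta(t_k,z_k)+\sum_{i<k}\partial_{E_i}[s_\theta(t_k,z_k)]\,b_i\Big),\qquad
\dclk(\theta)=\sum_{k<N}(\partial_{E_k}J^h)\,b_k^\top .
\end{equation}
\end{definition}

The $b_k$ are never formed. With $\mathrm{sg}$ denoting stop-gradient, $\dclk$ is the output of ordinary backpropagation after the substitutions
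\[
u_k\leftarrow\mathrm{sg}(u_k),\qquad E_k\leftarrow E_k+h\inner{\psi_k}{s_\theta(t_k,z_k)-\mathrm{sg}(s_\theta(t_k,z_k))}.
\]
In words, when a change of $\theta$ makes the chosen control more likely, the backward pass treats that control as held for longer.

Let $w=(\theta,t,z)$ and $s(w)=s_\theta(t,z)$. Let $\mathcal W=\R^{n_\theta}\times\mathcal T\times Z$, where $\mathcal T\supset[0,T]$ is an open interval and $Z$ is an open convex set containing the closure of the set of states reachable from the support of $\rho$.

\begin{assumption}[Regularity in the State and the Parameters]\label{as:reg}
The set $U$ is compact, and $f,L$ are continuous. There is $\Lambda\ge1$ such that the following hold on $\mathcal W$, for all $u\in U$.
\begin{enumerate}
\item $f$, $L$ and $G$ are $C^1$ in $(t,z)$. They and their first derivatives in $(t,z)$ are bounded by $\Lambda$.
\item $\phi$ is $C^2$ in $w$, with first and second derivatives bounded by $\Lambda$.
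\item $s$ is $C^1$ in $w$, $\norm s\le\Lambda$, $\norm{Ds}\le\Lambda$, and $Ds$ is $\Lambda$-Lipschitz.
\end{enumerate}
\end{assumption}

For bounded $Z$ and smooth data, this holds when the network has smooth activations and its weights are a bounded function of $\theta$ with bounded derivatives. Our uniform bounds require \emph{one} of the next two assumptions.

\begin{assumption}[Lipschitz Solution Map]\label{as:lip}
We have $\cU(s)=\{u^\star(s)\}$ with $u^\star$ $\Lambda$-Lipschitz, $f$ and $L$ are $\Lambda$-Lipschitz in $u$, and $\norm{\su(s)-u^\star(s)}\le h^3$ for all $s$.
\end{assumption}

This covers fixed points of contractions that are Lipschitz in the query, as in \cite{gelphman26}. It also covers a Lipschitz branch of local maximizers. The next assumption is the main case.

\begin{assumption}[Arbitrary Control Set and Control Cost]\label{as:arb}
The following hold.
\begin{enumerate}
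\item $f=f_0(t,z)+B(t,z)g(u)$ and $L=L_0(t,z)+\ell(u)$. Here $g:U\to\R^q$ and $\ell$ are continuous, $\norm g\le\Lambda$, $\norm B\le\Lambda$, and $B$ is $\Lambda$-Lipschitz.
\item $s_\theta=-B^\top\nabla\phi_\theta$ and $\cU(s)=\argmax_{u\in U}\{\inner{s}{g(u)}-\ell(u)\}$, so that $\cU(s_\theta)$ is the set of maximizers of $\mathcal H$. For all $s$, the control $\su(s)$ attains this maximum to within $h^3$.
\item The $q\times q$ matrix $W_\theta=-(\partial_zs_\theta)B$ is symmetric, and $W_\theta\succeq\Lambda^{-1}I$ on $\mathcal W$.
\end{enumerate}
\end{assumption}

Regard the columns of $B$ as vector fields $B_1,\dots,B_q$. The $(i,j)$ entry of $W_\theta$ is the iterated derivative $B_jB_i\phi_\theta$. Item 3 thus holds when these fields commute and $\phi_\theta$ is strongly convex along their joint flow. No concavity, smoothness or uniqueness in $u$ is required.

\begin{remark}
The conditioning, variance and time-averaging assumptions of \cite{gelphman26,cbf} have no counterpart here. Below, $C$ and $\Gamma$ denote constants that depend \emph{only on $\Lambda$ and $T$}, and $C$ may change from line to line. In particular, they do not otherwise depend on $h$, $U$, $g$, $\ell$, the solver, or any dimension.
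\end{remark}

\subsection{Exactness and Consistency Lemmas}

\newcommand{\stExact}{Under Assumption~\ref{as:reg}, for every solver, $F_h$ has a Lipschitz gradient, $\sup_\theta\E\norm{\dclk(\theta)}^2<\infty$, and
\[\E\,\dclk(\theta)=\nabla F_h(\theta)\qquad\text{for all }\theta.\]}
\begin{lemma}\label{lem:exact}\stExact\end{lemma}

\newcommand{\stConsistent}{Under Assumption~\ref{as:reg} and either Assumption~\ref{as:lip} or~\ref{as:arb}, the closed loop \eqref{eq:loop} has a unique solution, $J_x$ is $C$-Lipschitz in $\theta$, and
\[\sup_\theta|F_h(\theta)-F(\theta)|\le C(\cI h)^{1/4}.\]}
\begin{lemma}\label{lem:consistent}\stConsistent\end{lemma}

The first lemma says that the clock gradient has no bias for the controller that is actually run. The second says that the cost of this controller tends to the objective \eqref{eq:train}. All proofs are in the Appendix.

\subsection{Convergence of SGD Using the Clock Gradient}

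Lemma~\ref{lem:exact} already gives convergence in the sense of \cite{gelphman26}, for $F_h$, with no assumption on what the solver computes.

\newcommand{\stSGD}{Under Assumption~\ref{as:reg}, for every solver, let $\theta_{j+1}=\theta_j-\alpha_j\dclk(\theta_j)$ with a fresh trajectory at each step. Suppose $\alpha_j>0$, $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$. Then
\[\lim_{K\to\infty}\frac{\sum_{j\le K}\alpha_j\,\E\norm{\nabla F_h(\theta_j)}^2}{\sum_{j\le K}\alpha_j}=0 .\]}
\begin{theorem}\label{thm:sgd}\stSGD\end{theorem}

To reach $F$ we must let $h\to0$. The clock gradient involves a product of about $1/h$ random matrices, each differing from the identity by about $\sqrt h$. Multiplying their norms gives only $e^{C/\sqrt h}$. Our central estimate is that there is no growth at all.

\newcommand{\stMoment}{Under Assumption~\ref{as:reg} and either Assumption~\ref{as:lip} or~\ref{as:arb}, there is $\Gamma=\Gamma(\Lambda,T)$ such that
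\[\E\norm{\dclk(\theta)}^2\le\Gamma^2\qquad\text{for all }\theta\text{ and all }0<h\le\cI^{-2}.\]}
\begin{theorem}\label{thm:moment}\stMoment\end{theorem}

We insert this estimator into SGD with clipped momentum \cite{cutkosky}. Given $\delta,\epsilon\in(0,1]$, put
\[
R=\Big\lceil\frac{8\Lambda(T+1)}{\delta\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{16\Gamma^2}{\epsilon^2}\Big\rceil,\qquad \varrho=\frac{\delta}{2M},\qquad\alpha=\frac{\varrho}{\Gamma\sqrt M}.
\]
Starting from any $\theta_0$, run $R$ blocks of $M$ steps, and reset $m_j=0$ at the start of each block. At step $j$ draw $\lambda_j$ uniformly from $[0,1]$, draw $\eta_j$ uniformly from the ball of radius $\delta/2$, and use one fresh trajectory to set
\begin{equation}\label{eq:alg}
d_j=\dclk(\theta_j+\lambda_jm_j+\eta_j),\qquad \theta_{j+1}=\theta_j+m_j,\qquad m_{j+1}=\mathrm{clip}_\varrho(m_j-\alpha d_j).
\end{equation}
Here $\mathrm{clip}_\varrho$ is the projection onto the ball of radius $\varrho$. The output $\hat\theta$ is the first iterate of a uniformly random block.

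\newcommand{\stMain}{Under Assumption~\ref{as:reg} and either Assumption~\ref{as:lip} or~\ref{as:arb}, iteration \eqref{eq:alg} uses $RM\le C\delta^{-1}\epsilon^{-3}$ trajectories, and
\[
\E\dist\big(0,\partial_\delta F_h(\hat\theta)\big)\le\epsilon,\qquad
\E\dist\big(0,\partial_\delta F(\hat\theta)\big)\le\epsilon+\frac{C\sqrt{n_\theta}}{\delta}(\cI h)^{1/4}.
\]}
\begin{theorem}\label{thm:main}\stMain\end{theorem}

The last term is at most $\epsilon$ once $1/h$ exceeds a fixed polynomial in $q$, $n_\theta$, $1/\delta$ and $1/\epsilon$. Refining the time step does not increase the number of trajectories. The order $\delta^{-1}\epsilon^{-3}$ is the optimal one for general Lipschitz objectives with a stochastic gradient oracle \cite{cutkosky}.

\begin{corollary}\label{cor:smooth}
Suppose in addition that $\nabla F$ is $L_J$-Lipschitz with $L_J\ge1$, as assumed in \cite{gelphman26}. With $\delta=\epsilon/L_J$ and $h$ as just described, $\E\norm{\nabla F(\hat\theta)}\le3\epsilon$ after at most $CL_J\epsilon^{-4}$ trajectories.
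\end{corollary}

Finally, no larger class of matrices can be allowed in Assumption~\ref{as:arb}.

\newcommand{\stSharp}{Let $T>0$, and let $W$ be a square matrix that is not symmetric positive definite. There is $\Lambda$ such that, for every $\Gamma>0$, some problem has the following properties. It satisfies Assumption~\ref{as:reg} and items 1 and 2 of Assumption~\ref{as:arb}, and $W_\theta\equiv W$. At two parameters $\theta,\theta'$ its closed loop is unique and
\[|F(\theta)-F(\theta')|>\Gamma\norm{\theta-\theta'}.\]
Hence no differentiable objectives converging to $F$ at these two points have unbiased gradient estimators whose second moments are everywhere at most $\Gamma^2$.}
\begin{theorem}\label{thm:sharp}\stSharp\end{theorem}

\section{Examples}\label{sec:examples}

\textbf{Mechanical Systems.} Let $z=(y,v)$ and
\[
\dot y=f_1(t,y,v),\qquad \dot v=f_2(t,y,v)+B_0(t,y)g(u),\qquad L=L_0(t,y,v)+\ell(u),
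\]
with $B_0^\top B_0$ uniformly positive definite. Then $W_\theta=B_0^\top(\nabla_v^2\phi_\theta)B_0$. Item 3 of Assumption~\ref{as:arb} therefore holds for every $\theta$ if $\phi_\theta$ is $\frac\mu2\norm v^2$, with $\mu>0$, plus a network that is input convex in $v$ \cite{amos}. The dependence on $(t,y)$ is unrestricted, and $L_0$ and $G$ may be nonconvex. This class contains the quadrotor model of \cite{onken} and swarms of such quadrotors. It allows on-off thrusters, nonconvex fuel costs and constraints that couple the controls of different agents.

Convexity in $v$ excludes no individual optimal trajectory. If $\bar z=(\bar y,\bar v)$ is a Pontryagin extremal with costate $\bar p$, then it solves the closed loop of $\phi=\inner{\bar p(t)}{z}+\frac12\norm{v-\bar v(t)}^2$, because $\nabla\phi(t,\bar z(t))=\bar p(t)$. One such $\phi$ need not be optimal for all initial states at once.

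\textbf{Averaged Operators.} In the same class, suppose that $U$ is convex and the Hamiltonian is smooth and concave, but not strongly concave. Projected gradient ascent is then averaged and in general not contractive. Run from a fixed starting point to accuracy $h^3$, it is an admissible solver. So is any splitting method that returns a feasible point of that accuracy. The contraction factor plays no role in Theorem~\ref{thm:main}.

\textbf{A Problem Where Differentiating the Solver Fails.} Take $\dot z=u$, $U=[-1,1]$, $L=0$, $G(z)=z$, $T=1$, $x=0$, and $\phi_\theta=\frac12(z+2t-\theta)^2$ for $0<\theta<3$. The control switches from $1$ to $-1$ at $t=\theta/3$, so $F(\theta)=2\theta/3-1$. At every other time the projection in the projected gradient operator is saturated, and $\partial T_\theta/\partial\theta=0$. The JFB integral and the implicit gradient integral of \cite{gelphman26} both vanish, although $F'=2/3$. Here $W_\theta=1$, so our results apply after a bounded reparameterization of $\theta$.

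\section{Discussion}
The uniform bound comes from the value function parameterization itself. The maximized Hamiltonian is a supremum of affine functions of the costate, so it is convex in the costate however $\mathcal H$ depends on $u$. The optimal velocity therefore responds monotonically to the costate. When $W_\theta$ is symmetric positive definite, this response is negative feedback in a suitable metric. A large Jacobian of the maximizer then damps perturbations instead of amplifying them.

\textbf{Limitations.} The results concern a new estimator and say nothing further about the unmodified JFB direction. They give stationarity, not global optimality. The constants grow exponentially with $T$ and with a power of $\Lambda$, and $\Lambda$ may grow with the number of agents. The time steps required by our worst-case bounds are very small in high dimension. In particular, Theorem~\ref{thm:main} counts trajectories, and for its second bound we claim no advantage in total solver calls over derivative-free search in $\theta$. Solvers that jump between local maximizers are covered by Theorem~\ref{thm:sgd} but not by the uniform rate, and warm-started solvers are not covered. We report no numerical experiments.

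\section{Conclusion}
Backpropagation through random holding times gives exact stochastic gradients without differentiating the Hamiltonian solver. With commuting input fields and a value network that is strongly convex along them, training converges at a rate that is uniform over control sets and control costs. Natural next steps are separate clocks for separate agents, which may permit coarser time steps, and an extension to mean-field control.

\appendix
\section{Proof of Main Result}
Each statement is repeated before its proof. We begin with three facts about the perturbation. Let $\kappa_\tau=\tau^{-q}\kappa(\cdot/\tau)$. This density is $C^1$ with a Lipschitz gradient, and its gradient vanishes wherever the density does. For $\xi\sim\kappa$, the vector $\psi$ of Definition~\ref{def:clock} equals $-\nabla\log\kappa_\tau(\tau\xi)$. Since $\norm\xi^2$ has the $\mathrm{Beta}(q/2,3)$ law, $\E[\norm\xi^2(1-\norm\xi^2)^{-2}]=q(q+4)/8$. Hence, for every locally bounded Borel function $\chi$,
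\begin{equation}\label{eq:kernel}
\E\psi=0,\qquad \E\norm\psi^2=\frac{\cI}{\tau^2}=\frac1h,\qquad \nabla_s\,\E\chi(s+\tau\xi)=\E[\chi(s+\tau\xi)\psi].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:exact}}
\textit{Lemma~\ref{lem:exact}.} \stExact

\begin{proof}
Fix $x$ and write $J=J^h$. All bounds will be uniform in $x$, so we may average over $\rho$ at the end. The constants $C_h$ in this proof may depend on $h$ and $q$. We first derive the likelihood ratio formula. We then integrate by parts in each holding time and add the results.

\textit{Step 1.} Use $(s_k,E_k)_{k<N}$ as the integration variables. The pair $(t_k,z_k)$ is determined by $(s_i,E_i)_{i<k}$, and $J$ is a bounded Borel function of all the variables. Neither depends on $\theta$. With $w_k=(\theta,t_k,z_k)$, the joint density is
\[
P_\theta=\prod_{k<N}\kappa_\tau\big(s_k-s(w_k)\big)\,h^{-1}e^{-E_k/h}.
\]
The queries range over a fixed bounded set. The product of the $\kappa_\tau$ factors has a bounded, uniformly Lipschitz gradient in $\theta$. Thus $\E J=\int JP_\theta$ has a Lipschitz gradient, and
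\begin{equation}\label{eq:lr}
\partial_\theta\E J=\E\Big[J\sum_{j<N}\psi_j^\top\partial_\theta s(w_j)\Big].
\end{equation}
The derivatives of $J$ and $s(w_j)$ in the holding times are bounded by $C_h$. Induction in \eqref{eq:clock} gives $\norm{b_k}\le C_h\prod_{i\le k}(1+\norm{\psi_i})$. The $\psi_i$ are independent and square integrable. This proves the second moment claim, and it justifies the uses of Fubini's theorem below.

\textit{Step 2.} Fix $k$. The vector $b_k$ does not depend on $E_k$. The function $E_k\mapsto JP_\theta$ is Lipschitz and decays exponentially, so
\[
b_k\int_0^\infty\partial_{E_k}(JP_\theta)\,dE_k=-b_k\,(JP_\theta)\big|_{E_k=0}.
\]
When $E_k=0$ the control $u_k$ is never applied. Then neither $J$ nor any $w_j$ depends on $s_k$. The right side therefore depends on $s_k$ only through the factor
\[
\psi_k\,\kappa_\tau(s_k-s(w_k))=-\nabla\kappa_\tau(s_k-s(w_k)),
\]
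whose integral over $s_k$ is zero. Integrating over all variables other than $E_k$ gives
\begin{equation}\label{eq:ibp}
\E[(\partial_{E_k}J)\,b_k]=\E\Big[J\Big(\frac1h-\sum_{j>k}\psi_j^\top\partial_{E_k}[s(w_j)]\Big)b_k\Big].
\end{equation}

\textit{Step 3.} Sum \eqref{eq:ibp} over $k$, exchange the two sums, and use \eqref{eq:clock}:
\[
\E(\dclk)^\top=\E\Big[J\sum_j\Big(\frac{b_j}h-\psi_j^\top\sum_{k<j}\partial_{E_k}[s(w_j)]\,b_k\Big)\Big]=\E\Big[J\sum_j\psi_j^\top\partial_\theta s(w_j)\Big].
\]
By \eqref{eq:lr} this equals $\partial_\theta\E J$.
\end{proof}

\subsection{Two Auxiliary Lemmas}
In this subsection, Assumption~\ref{as:reg} and one of Assumptions~\ref{as:lip} and~\ref{as:arb} are in force. We treat $\theta$ and $t$ as states, and put
\[
\bff(w,u)=(0,1,f(t,z,u)),\qquad r(w,u)=L+\partial_t\phi_\theta+\inner{\nabla\phi_\theta}{f}.
\]
Both functions, and their derivatives in $w$, are bounded by $C$. Along any controlled trajectory we have $\dot w=\bff$, and the chain rule shows that the cost equals
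\begin{equation}\label{eq:cost}
\phi_\theta(0,x)+\int_0^Tr\,dt+G(z(T))-\phi_\theta(T,z(T)).
\end{equation}
The same holds for \eqref{eq:loop}, with $(\bff,r)$ replaced by the corresponding convex combination.

We assign a \emph{defect} $e$ to a control $u$ used at $w$ in any of three ways. If $u\in\cU(s(w))$, we may take $e=0$. If $u=\su(s')$, we may take $e=\norm{s'-s(w)}+h^3$. For any $u\in U$, we may take $e=1$.

\begin{lemma}\label{lem:metric}
There is a symmetric $C$-Lipschitz matrix field $Q$ on $\mathcal W$, with $C^{-1}I\preceq Q\preceq CI$, such that the following holds. If $u$ has defect $e$ at $w$ and $u'\in\cU(s(w'))$, then with $\Delta=w-w'$,
\begin{align}
\inner{Q(w')\Delta}{\bff(w,u)-\bff(w',u')}&\le C(\norm\Delta^2+e),\label{eq:one}\\
|r(w,u)-r(w',u')|&\le C(\norm\Delta+e).\label{eq:two}
\end{align}
Under Assumption~\ref{as:arb} we also have $Q\bB=-(Ds)^\top$, where $\bB$ is $B$ with zero rows added for $\theta$ and $t$.
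\end{lemma}

\begin{proof}
For the third kind of defect, both inequalities follow from boundedness. Under Assumption~\ref{as:lip}, take $Q=I$. The differences of $\bff$ and of $r$ are at most $C(\norm\Delta+\min(e,1))$, which gives both inequalities.

Under Assumption~\ref{as:arb}, let $A=-Ds$, so that $A\bB=W_\theta$. Set
\[
\Pi=I-\bB W_\theta^{-1}A,\qquad Q=A^\top W_\theta^{-1}A+\Pi^\top\Pi .
\]
This matrix is bounded and Lipschitz, and it is symmetric because $W_\theta$ is. The decomposition $\omega=\Pi\omega+\bB W_\theta^{-1}A\omega$ gives $\norm\omega^2\le C\inner{Q\omega}\omega$. Since $\Pi\bB=0$, we have $Q\bB=A^\top$.

Write $\Delta g=g(u)-g(u')$. Then $\bff(w,u)-\bff(w',u')=\bB(w')\Delta g+O(\norm\Delta)$. Since $Ds$ is Lipschitz, the left side of \eqref{eq:one} equals
\begin{equation}\label{eq:three}
-\inner{Ds(w')\Delta}{\Delta g}+O(\norm\Delta^2)=-\inner{s(w)-s(w')}{\Delta g}+O(\norm\Delta^2).
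\end{equation}
Because $g$ is bounded, $u$ is optimal for the query $s(w)$ to within $Ce$. The control $u'$ is optimal for $s(w')$. Therefore
\[
\inner{s(w')}{\Delta g}\le\ell(u)-\ell(u')\le\inner{s(w)}{\Delta g}+Ce .
\]
Subtracting the leftmost term gives
\[
0\le r(w',u)-r(w',u')\le\inner{s(w)-s(w')}{\Delta g}+Ce .
\]
Together with \eqref{eq:three}, this proves \eqref{eq:one}. Together with $|r(w,u)-r(w',u)|\le C\norm\Delta$, it proves \eqref{eq:two}.
\end{proof}

Now add one coordinate for the cost, and put $\hat\bff=(\bff,r)$ and $\hat Q=\mathrm{diag}(Q,1)$. For $w\in\mathcal W$ and $\xi\sim\kappa$, define the square matrix of rank at most one
\[
K(w,\xi)=h\,\hat\bff\big(w,\su(s(w)+\tau\xi)\big)\,\psi^\top\big(Ds(w),\,0\big).
\]
The next lemma says that although the mean of $K$ can be much larger than $h$, it expands vectors by at most $O(h)$.

\begin{lemma}\label{lem:kick}
For all $w\in\mathcal W$ and all vectors $\hat\omega$,
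\[
\E\norm K_F^2\le Ch,\qquad\inner{\hat Q(w)\hat\omega}{(\E K)\hat\omega}\le Ch\norm{\hat\omega}^2 .
\]
\end{lemma}

\begin{proof}
We have $\norm K_F\le Ch\norm\psi$, so the first bound follows from \eqref{eq:kernel}. Write $s=s(w)$ and $s'=s+\tau\xi$.

Under Assumption~\ref{as:lip}, \eqref{eq:kernel} shows that $\E[\hat\bff(w,u^\star(s'))\psi^\top]$ is the Jacobian in $s$ of an average of $C$-Lipschitz maps. Its norm is at most $C$. Replacing $u^\star$ by $\su$ changes it by at most $Ch^3h^{-1/2}$. Hence $\norm{\E K}\le Ch$, which suffices.

Under Assumption~\ref{as:arb} we use three steps. We remove the solver error, control the cost coordinate, and then combine the two.

\textit{Step 1.} The function $H_0(s)=\max_u\{\inner s{g(u)}-\ell(u)\}$ is convex and $\Lambda$-Lipschitz, so it is almost surely differentiable at $s'$. The vector $\tilde g=g(\su(s'))$ satisfies $H_0(s'+y)\ge H_0(s')+\inner{\tilde g}y-h^3$ for all $y$. For a unit vector $a$, both $\inner a{\tilde g}$ and $\inner a{\nabla H_0(s')}$ therefore lie between
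\[
\frac{H_0(s')-H_0(s'-h^2a)-h^3}{h^2}\qquad\text{and}\qquad\frac{H_0(s'+h^2a)-H_0(s')+h^3}{h^2}.
\]
By \eqref{eq:kernel}, the Hessian of $s\mapsto\E H_0(s+\tau\xi)$ has norm at most $\Lambda h^{-1/2}$ everywhere. The expected length of this interval is thus at most $\Lambda h^{3/2}+2h$. Since both vectors are bounded,
\begin{equation}\label{eq:inexact}
\E\inner a{\tilde g-\nabla H_0(s')}^2\le Ch,\qquad \E\norm{\tilde g-\nabla H_0(s')}^2\le Cqh .
\end{equation}
Up to terms that do not depend on $\xi$, we have $\bff(w,\su(s'))=\bB\tilde g$ and
\[
r(w,\su(s'))=\inner{s'-s}{\tilde g}-H_0(s')+O(h^3).
\]
The omitted terms do not contribute to $\E K$, because $\E\psi=0$. Define
\[
S=\E[\nabla H_0(s')\psi^\top],\qquad v=\E\big[\big(\inner{s'-s}{\nabla H_0(s')}-H_0(s')\big)\psi\big].
\]
By \eqref{eq:param}, $\tau\sqrt q\le1$. Cauchy--Schwarz, \eqref{eq:kernel} and \eqref{eq:inexact} now give
\begin{equation}\label{eq:replace}
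\big\|\E[\bff(w,\su(s'))\psi^\top]-\bB S\big\|\le C,\qquad \big\|\E[r(w,\su(s'))\psi]-v\big\|\le C(\tau\sqrt q+h^{5/2})\le C .
\end{equation}

\textit{Step 2.} Suppose first that $H_0$ is smooth. Integration by parts gives $S=\E\nabla^2H_0(s')$ and $v=\tau\,\E[\nabla^2H_0(s')\xi]$. So $S$ is symmetric positive semidefinite. Since $\norm\xi\le1$, Cauchy--Schwarz gives, for every $\sigma\in\R^q$,
\[
\inner v\sigma^2\le\tau^2\,\E\inner{\nabla^2H_0(s')\xi}\xi\,\inner{S\sigma}\sigma\le\tau^2(\tr S)\inner{S\sigma}\sigma .
\]
The definitions of $S$ and $v$ involve only $H_0$ and $\nabla H_0$. By mollification and dominated convergence, $S\succeq0$ and the outer inequality therefore hold for every convex Lipschitz $H_0$. Moreover $\tr S=\E\inner{\nabla H_0(s')}\psi\le\Lambda h^{-1/2}$, so $\tau^2\tr S\le\Lambda\cI\sqrt h\le\Lambda$. Thus
\begin{equation}\label{eq:absorb}
\inner v\sigma^2\le\Lambda\inner{S\sigma}\sigma .
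\end{equation}

\textit{Step 3.} Write $\hat\omega=(\omega,\omega_0)$ with $\omega_0\in\R$, and let $\sigma=Ds(w)\omega$. Lemma~\ref{lem:metric} gives $\bB^\top Q\omega=-\sigma$. By \eqref{eq:replace} and \eqref{eq:absorb},
\[
h^{-1}\inner{\hat Q\hat\omega}{(\E K)\hat\omega}\le-\inner{S\sigma}\sigma+\omega_0\inner v\sigma+C\norm{\hat\omega}^2\le\frac\Lambda4\omega_0^2+C\norm{\hat\omega}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:consistent}}
\textit{Lemma~\ref{lem:consistent}.} \stConsistent

\begin{proof}
The right side of \eqref{eq:loop} is bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has a solution \cite[Chapter 2]{aubin}. Its state is a uniform limit of controlled trajectories, so it stays in $Z$ and extends to $[0,T]$.

Let $w'(\cdot)$ be a closed-loop solution with cost $J'$. Let $w(\cdot)$, with cost $J$, be either a controlled trajectory whose control has defect $e(t)$, or another closed-loop solution, in which case $e=0$. Inequalities \eqref{eq:one} and \eqref{eq:two} persist under convex combinations in $u$ and in $u'$. Since $t\mapsto Q(w'(t))$ is $C$-Lipschitz, the difference $\Delta=w-w'$ satisfies
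\[
\frac d{dt}\inner{Q(w')\Delta}\Delta\le C(\norm\Delta^2+e)\quad\text{almost everywhere}.
\]
Put $\mathcal E=\int_0^Te\,dt$. Gr\"onwall's inequality, followed by \eqref{eq:two} and \eqref{eq:cost}, gives
\begin{equation}\label{eq:compare}
\sup_t\norm{\Delta(t)}+|J-J'|\le C\big(\norm{\Delta(0)}+\sqrt{\mathcal E}+\mathcal E\big).
\end{equation}
With $e=0$, this proves uniqueness of $z$ and Lipschitz dependence of the cost on $(\theta,x)$. By \eqref{eq:two}, $z$ determines $r$, and hence $c$.

Now let $w(\cdot)$ be the trajectory of Definition~\ref{def:controller}, with the same $\theta$ and $x$ as $w'(\cdot)$. On $[t_k,t_{k+1})$ its defect is at most $\tau+C(t-t_k)+h^3$, and after $t_N$ we take $e=1$. Hence
\[
\mathcal E\le C\Big(\tau+\sum_{k<N}E_k^2+\mathbf 1\{t_N<T\}\Big).
\]
We have $\E\sum_kE_k^2=2Nh^2\le Ch$. Since $Nh\ge2T$, Chebyshev's inequality gives $\mathbb P(t_N<T)\le Nh^2/T^2\le Ch$. As $h\le\tau\le1$, we get $\E\mathcal E\le C\tau$. Then \eqref{eq:compare} and Jensen's inequality give $\E|J^h-J_x|\le C\sqrt\tau=C(\cI h)^{1/4}$.
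\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}
\textit{Theorem~\ref{thm:sgd}.} \stSGD

\begin{proof}
Lemma~\ref{lem:exact} and the descent inequality for functions with a Lipschitz gradient give
\[
\E F_h(\theta_{j+1})\le\E F_h(\theta_j)-\alpha_j\E\norm{\nabla F_h(\theta_j)}^2+C_h\alpha_j^2 .
\]
Since $F_h$ is bounded, summing shows that $\sum_j\alpha_j\E\norm{\nabla F_h(\theta_j)}^2<\infty$. Divide by $\sum_{j\le K}\alpha_j$, which tends to infinity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}
\textit{Theorem~\ref{thm:moment}.} \stMoment

\begin{proof}
\textit{Outline of Proof.}
\begin{itemize}
\item[] \textbf{Step 1.} Write $\dclk$ in terms of a product of random matrices.
\item[] \textbf{Step 2.} Introduce a norm, equivalent to the operator norm, in which centered noise enters only at second order.
\item[] \textbf{Step 3.} Bound each factor using Lemma~\ref{lem:kick}.
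\end{itemize}
Throughout, condition on $x$ and on all the holding times, and assume that no partial sum of the $E_i$ equals $T$. The $\xi_k$ remain independent with law $\kappa$. The index $\nu=\max\{k\le N:t_k<T\}$ is now deterministic.

\textit{Step 1.} Extend the state to $\hat w=(w,a)$, where $a(t)=\int_0^tL+\phi_\theta(t,z(t))$. It solves the autonomous equation $\dot{\hat w}=\hat\bff(w,u)$. With frozen controls, $\hat w_k=\hat w(t_k)$ is a function of $\theta$ and the holding times. For $k\le\nu$ put
\[
X_k=\partial_\theta\hat w_k+\sum_{i<k}(\partial_{E_i}\hat w_k)\,b_i .
\]
Then $\norm{X_0}\le C$, and \eqref{eq:clock} reads $b_k=h\psi_k^\top(Ds(w_k),0)X_k$.

For $k<\nu$, let $\Xi_k$ be the Jacobian at $\hat w_k$ of the time-$E_k$ flow of $\hat\bff(\cdot,u_k)$. Since $E_k\le T$, we have $\norm{\Xi_k-I}\le CE_k$. An autonomous flow transports its own vector field, so $\hat\bff(w_{k+1},u_k)=\Xi_k\hat\bff(w_k,u_k)$. The chain rule gives
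\begin{equation}\label{eq:product}
X_{k+1}=\Xi_kX_k+\hat\bff(w_{k+1},u_k)\,b_k=\Xi_k(I+K_k)X_k,\qquad K_k=K(w_k,\xi_k).
\end{equation}

A single control is applied on $[t_\nu,T]$. Let $\mathcal G(\hat w)$ be the value of $a+G(z)-\phi_\theta(T,z)$ after flowing from $\hat w$ with this control until time $T$. Then $J^h=\mathcal G(\hat w_\nu)$ and $\norm{D\mathcal G}\le C$. With frozen controls, $J^h$ does not depend on $\theta$, and it is locally independent of $E_k$ for $k\ge\nu$. Therefore
\begin{equation}\label{eq:terminal}
(\dclk)^\top=D\mathcal G(\hat w_\nu)X_\nu,\qquad\norm{\dclk}\le C\norm{X_\nu}.
\end{equation}

\textit{Step 2.} For a matrix $Y$ define
\[
\Psi(Y)^2=\min_{Y=Y'+Y''}\big(\norm{Y'}^2+\norm{Y''}_F^2\big).
\]
Directly from the definition, $\frac12\norm Y^2\le\Psi(Y)^2\le\norm Y^2$, and $\Psi(AY)\le\norm A\Psi(Y)$ for every square matrix $A$. Let $Y$ be fixed and let $V$ be a centered random matrix. Adding $V$ to the part $Y''$ of an optimal decomposition gives
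\begin{equation}\label{eq:smooth}
\E\Psi(Y+V)^2\le\Psi(Y)^2+\E\norm V_F^2 .
\end{equation}

\textit{Step 3.} Let $\hat Q_k=\hat Q(w_k)$, $Y_k=\hat Q_k^{1/2}X_k$ and $\tilde K_k=\hat Q_k^{1/2}K_k\hat Q_k^{-1/2}$. Both $\norm{\hat Q_{k+1}-\hat Q_k}$ and $\norm{\Xi_k-I}$ are at most $CE_k$. Hence $\norm{\hat Q_{k+1}^{1/2}\Xi_k\hat Q_k^{-1/2}}\le e^{CE_k}$ for every value of $\xi_k$, and \eqref{eq:product} gives
\[
\Psi(Y_{k+1})\le e^{CE_k}\,\Psi\big((I+\tilde K_k)Y_k\big).
\]
Let $\E_k$ denote expectation over $\xi_k$. Note that $w_k$ and $Y_k$ do not depend on $\xi_k$. By Lemma~\ref{lem:kick}, $\E_k\norm{\tilde K_k}_F^2\le Ch$, and for every unit vector $y$,
\[
\norm{(I+\E_k\tilde K_k)y}^2=1+2\inner y{(\E_k\tilde K_k)y}+\norm{(\E_k\tilde K_k)y}^2\le1+Ch .
\]
Apply \eqref{eq:smooth} with $Y=(I+\E_k\tilde K_k)Y_k$ and $V=(\tilde K_k-\E_k\tilde K_k)Y_k$. Since $\E_k\norm V_F^2\le Ch\norm{Y_k}^2$, we obtain
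\[
\E_k\Psi(Y_{k+1})^2\le e^{CE_k}(1+Ch)\,\Psi(Y_k)^2 .
\]
Finally, $\sum_{k<\nu}E_k\le T$ and $\nu h\le2T+1$. Iterating gives $\E\Psi(Y_\nu)^2\le C$. By \eqref{eq:terminal}, the conditional second moment of $\dclk$ is at most $C$, for every $x$ and almost every choice of holding times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}}
\textit{Theorem~\ref{thm:main}.} \stMain

\begin{proof}
Step 1 is the argument of \cite{cutkosky}, included for completeness. Let $\bar F_h$ and $\bar F$ be the averages of $F_h$ and $F$ over balls of radius $\delta/2$. Put $\theta_j'=\theta_j+\lambda_jm_j$.

\textit{Step 1.} Condition on the past and on $\lambda_j$. By Lemma~\ref{lem:exact} and Theorem~\ref{thm:moment}, $d_j$ then has mean $\nabla\bar F_h(\theta_j')$ and second moment at most $\Gamma^2$. Averaging over $\lambda_j$ gives
\[
\E[\bar F_h(\theta_{j+1})-\bar F_h(\theta_j)]=\E\inner{d_j}{m_j}.
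\]
Fix a block, and let sums range over its $M$ steps. For $\norm{m^*}\le\varrho$, nonexpansiveness of the projection gives
\[
\norm{\mathrm{clip}_\varrho(m_j-\alpha d_j)-m^*}^2\le\norm{m_j-m^*}^2-2\alpha\inner{d_j}{m_j-m^*}+\alpha^2\norm{d_j}^2 .
\]
Sum these inequalities, and choose $m^*$ of norm $\varrho$ pointing opposite to $\sum d_j$. Since the block starts with zero momentum,
\[
\sum\inner{d_j}{m_j}\le-\varrho\Big\|\sum d_j\Big\|+\frac{\varrho^2}{2\alpha}+\frac\alpha2\sum\norm{d_j}^2 .
\]
The last two terms have total expectation at most $\varrho\Gamma\sqrt M$. Let $\bar d=M^{-1}\sum\nabla\bar F_h(\theta_j')$. The errors $d_j-\nabla\bar F_h(\theta_j')$ are martingale differences, so $\E\norm{\sum d_j-M\bar d}\le\Gamma\sqrt M$. The expected change of $\bar F_h$ over the block is therefore at most
\[
-\varrho M\,\E\norm{\bar d}+2\varrho\Gamma\sqrt M .
\]
Sum over the blocks, using $|\bar F_h|\le\Lambda(T+1)$ and $\varrho M=\delta/2$. For a uniformly random block,
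\[
\E\norm{\bar d}\le\frac{4\Lambda(T+1)}{R\delta}+\frac{2\Gamma}{\sqrt M}\le\epsilon .
\]
Every $\theta_j'$ in that block lies within $\delta/2$ of $\hat\theta$. Thus $\bar d\in\partial_\delta F_h(\hat\theta)$, which proves the first bound.

\textit{Step 2.} By Lemma~\ref{lem:consistent}, $F$ is Lipschitz, so likewise $M^{-1}\sum\nabla\bar F(\theta_j')\in\partial_\delta F(\hat\theta)$. Let $\omega$ be uniform on the unit sphere of $\R^{n_\theta}$. The divergence theorem gives
\[
\nabla(\bar F_h-\bar F)(\theta)=\frac{2n_\theta}\delta\,\E\big[(F_h-F)(\theta+\tfrac\delta2\omega)\,\omega\big].
\]
For every unit vector $a$ we have $\E|\inner a\omega|\le n_\theta^{-1/2}$. Hence this gradient has norm at most $2\sqrt{n_\theta}\,\delta^{-1}\sup|F_h-F|$. Lemma~\ref{lem:consistent} now gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Every element of $\partial_\delta F(\hat\theta)$ is within $L_J\delta=\epsilon$ of $\nabla F(\hat\theta)$. Apply Theorem~\ref{thm:main}.
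\end{proof}

\section{Proof of Sharpness}
\textit{Theorem~\ref{thm:sharp}.} \stSharp

\begin{proof}
Let $W\in\R^{q\times q}$ have symmetric part $W_s$ and antisymmetric part $W_a$. Take the state $z=(y,y_0)\in\R^q\times\R$, started at $0$, and let
\[
\dot y=u,\qquad\dot y_0=\inner{W_ay}u,\qquad L=0,\qquad G=\inner ay,
\]
\[
\phi_\theta=y_0+\tfrac12\inner{W_sy}y+\inner{\chi(\theta)+\gamma(t)}y .
\]
Here $\chi:\R^q\to\R^q$ is smooth, compactly supported, and equal to the identity near $0$. The unit vector $a$, the function $\gamma$ and the set $U$ are chosen below. With $g(u)=u$, we get $s_\theta=-(Wy+\chi(\theta)+\gamma(t))$ and $W_\theta\equiv W$. We use an exact solver. The required assumptions hold with a common $\Lambda$ provided that $U$ and the $C^2$ norm of $\gamma$ stay bounded.

\textit{Case 1: $\inner{Wa}a\le0$ for some unit vector $a$.} Take $U=\{a,-a\}$ and $\gamma=0$. For $\theta=\pm\varepsilon a$ with small $\varepsilon>0$, the trajectory $y=\mp ta$ satisfies
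\[
\inner{s_\theta}a=\mp\big(\varepsilon-t\inner{Wa}a\big).
\]
This quantity stays away from zero, so the trajectory is the unique closed-loop solution. Thus $F(\pm\varepsilon a)=\mp T$, and the difference quotient is unbounded as $\varepsilon\to0$.

\textit{Case 2: $W_s\succ0$ and $W_a\ne0$.} Choose a plane on which the bilinear form of $W_a$ is nonzero, and a suitably oriented $W_s$-orthonormal basis of it. This gives $P\in\R^{q\times2}$ such that $P^\top WP$ acts on $\R^2\cong\mathbb C$ as multiplication by $1+i\beta$, with $\beta>0$. For $\Omega\ge1$ put
\[
\mu=\frac2{\beta\Omega},\qquad U=\{Pv:|v|\le\mu\}.
\]
Write $y=P\zeta$ and $\sigma=-P^\top s_\theta$. For small $\theta$, as long as $\sigma\ne0$, the closed loop is
\[
\dot\zeta=-\mu\frac\sigma{|\sigma|},\qquad\sigma=(1+i\beta)\zeta+P^\top(\theta+\gamma(t)).
\]
Define
\[
\sigma_*(t)=\Omega^{-2}e^{-i\Omega t},\qquad\zeta_*(t)=-\mu\int_0^te^{-i\Omega t'}dt',\qquad\gamma=P(P^\top P)^{-1}\big(\sigma_*-(1+i\beta)\zeta_*\big).
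\]
Then $U$ and the $C^2$ norm of $\gamma$ are bounded uniformly in $\Omega$, and $(\zeta_*,\sigma_*)$ solves the closed loop at $\theta=0$. Since $\sigma_*$ never vanishes, the solution is unique and smooth in $\theta$ near $0$.

Write the derivative of $\sigma$ at $\theta=0$ in a direction $\vartheta$ as $e^{-i\Omega t}(\alpha_1+i\alpha_2)$. The corresponding derivative of $\sigma/|\sigma|$ is $\Omega^2e^{-i\Omega t}\,i\alpha_2$. Linearizing $\dot\sigma=-\mu(1+i\beta)\sigma/|\sigma|+P^\top\dot\gamma$ gives
\[
\begin{pmatrix}\dot\alpha_1\\\dot\alpha_2\end{pmatrix}=\Omega\begin{pmatrix}0&1\\1&-2/\beta\end{pmatrix}\begin{pmatrix}\alpha_1\\\alpha_2\end{pmatrix},\qquad(\alpha_1,\alpha_2)(0)=P^\top\vartheta .
\]
The displayed $2\times2$ matrix has determinant $-1$, so it has an eigenvalue $\lambda>0$. Choose a unit vector $\vartheta$, independent of $\Omega$, such that $P^\top\vartheta$ is a corresponding eigenvector. The derivative of $\zeta(T)$ then has modulus at least
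\[
\frac{(e^{\lambda\Omega T}-1)\,|P^\top\vartheta|}{\sqrt{1+\beta^2}}.
\]
Take $a$ parallel to the derivative of $y(T)=P\zeta(T)$. Since $P$ is injective, $\norm{\nabla F(0)}\to\infty$ as $\Omega\to\infty$, which gives the required pair $\theta,\theta'$.

The two cases cover all matrices that are not symmetric positive definite. For the last assertion, a differentiable objective with an unbiased gradient estimator of second moment at most $\Gamma^2$ is $\Gamma$-Lipschitz. This bound passes to pointwise limits, contradicting the inequality just proved.
\end{proof}

\end{document}
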